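# Exact Verification of Neural Networks on Ising Machines with Unit Couplings: $N^{4/3}$ Spins for $N^2$ Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact reduction from neural-network robustness verification to Ising models whose couplings and fields all lie in $\{-1,0,1\}$. At fixed depth and word length, a fully connected network with $N$ neurons and up to $N^2$ weights needs only $\tilde{\mathcal O}(N^{4/3})$ spins. Earlier exact methods for removing large coefficients need roughly one spin per weight or more. If integer couplings up to $\Delta$ are available, the count falls to $\tilde{\mathcal O}(N+(N^2/\Delta)^{2/3})$. The same bounds apply to arbitrary dense Ising models. We also prove two unconditional lower bounds. The exponent $4/3$ and the dependence on $\Delta$ are optimal for compilers whose coefficients are bounded-degree polynomials in the weights. Quadratic-penalty formulations need $\tilde\Omega(N^{5/4}/\sqrt\Delta)$ spins even after arbitrary preprocessing. Consequently, $\frac12\log_2N\pm\mathcal O(\log\log N)$ bits of coupling precision are necessary and sufficient for a penalty formulation of near-linear size.

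## 1 Introduction

Robustness verification asks whether some input in a small box changes a classifier's decision. For ReLU networks the problem is NP-complete [Katz et al., 2017], and exact verifiers commonly write it as a mixed-integer program [Tjeng et al., 2019]. Franco et al. [2022, 2023] proposed passing its discrete part to hardware for quadratic unconstrained binary optimization (QUBO).

Li et al. [2026] develop this approach with logarithmic activation encodings, step envelopes and a hybrid Benders solver. Their exactness theorem concerns the mixed-integer program. They point out that a QUBO inherits it only if an optimum and all slacks are representable, the penalties are large enough, and the QUBO is solved globally. The first two requirements produce large coefficients, whereas Ising machines offer few bits per coupling [Hong et al., 2026; Radons et al., 2026]. Rounding can change the ground state, and with it the verdict.

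Large coefficients can be removed exactly, at a price in spins. The method of Oku et al. [2022] adds auxiliary spins for every oversized coupling. Encoding the arithmetic gate by gate adds spins for every gate. On a dense network with $N$ neurons, both need $\tilde\Omega(N^2)$ spins, which far outweighs any saving on activation variables. We ask what bounded couplings really cost. Our contributions are as follows.

- **Exact Compilation with Fewer Spins than Weights.** A product of a dense matrix and a vector can be enforced exactly with unit couplings on $\tilde{\mathcal O}(N^{4/3})$ spins. The construction is deterministic and has no penalty parameter. It places the weights on the incidences of an affine plane and lets the equations share their slack spins. We know of no earlier bound of the form $N^{2-c}$.
- **An Optimal Precision–Spin Trade-off.** Couplings up to $\Delta$ reduce the count to $\tilde{\mathcal O}(N+(N^2/\Delta)^{2/3})$. We prove a matching lower bound for polynomial compilers, whatever the form of the Hamiltonian.
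- **A Precision Threshold.** For quadratic-penalty formulations, no preprocessing achieves $\tilde{\mathcal O}(N)$ spins unless $\Delta=\tilde\Omega(\sqrt N)$. This range is also sufficient.

Table 1 lists the bounds. Appendix A reviews related work and credits the tools we use.

| Formulation | Coupling range | Spins |
|---|---|---|
| Auxiliary spins per coupling or per gate | $1$ | $\tilde\Omega(N^2)$ |
| Affine-plane layout (Theorem 1) | $1$ | $\tilde{\mathcal O}(N^{4/3})$ |
| Random layout (Theorem 1) | $\Delta$ | $\tilde{\mathcal O}(N+(N^2/\Delta)^{2/3})$ |
| Any polynomial compiler (Theorem 2) | $\Delta\le\sqrt N/\log^2N$ | $\Omega((N^2/\Delta)^{2/3})$ |
| Any penalty formulation (Theorem 3) | $\Delta$ | $\tilde\Omega(N^{5/4}/\sqrt\Delta)$ |

**Table 1.** Spins for dense networks at fixed depth and logarithmic word length.

## 2 Verification Formulations with Bounded Couplings

Logarithms are to base 2. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide factors polylogarithmic in the dimension and the word lengths. Bits $0,1$ are identified with spins $-1,+1$.

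**Definition 1 (Verification Instance).** An instance consists of an $L$-layer network with ReLU hidden layers and an affine output layer, a true class, and a box $\mathcal X\subset\mathbb R^{n_0}$. The number of neurons, including inputs, is $N$. Weights, biases and box endpoints are multiples of $2^{-B}$ of magnitude at most $2^B$. The margin $m(\mathbf x)$ is the true logit minus the largest other logit. A *counterexample* is a point $\mathbf x\in\mathcal X$ with $m(\mathbf x)\le0$. The instance is *robust* if it has none.

**Definition 2 (Ising Formulation).** An Ising model on $s$ spins has energy
$$E(\mathbf z)=\sum_{\nu<\nu'}J_{\nu\nu'}z_\nu z_{\nu'}+\sum_\nu h_\nu z_\nu,\qquad \mathbf z\in\{\pm1\}^s .$$
It has *range* $\Delta$ if all couplings $J_{\nu\nu'}$ and fields $h_\nu$ are integers of magnitude at most $\Delta$. Together with a threshold $\theta$, it *represents* $S\subseteq\{0,1\}^n$ if the projection of $\{\mathbf z:E(\mathbf z)\le\theta\}$ onto the first $n$ spins equals $S$.

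**Penalty Models.** An integer system $\mathbf C\mathbf z=\mathbf d$ defines the *penalty model* $E(\mathbf z)-\theta=\frac12\|\mathbf C\mathbf z-\mathbf d\|^2$. If $\mathbf c_\nu$ denotes the column of spin $\nu$, then
$$J_{\nu\nu'}=\langle\mathbf c_\nu,\mathbf c_{\nu'}\rangle,\qquad h_\nu=-\langle\mathbf c_\nu,\mathbf d\rangle,\qquad \theta=-\tfrac12\left(\|\mathbf C\|_F^2+\|\mathbf d\|^2\right).\tag{1}$$
The energy is at least $\theta$, with equality exactly on the solutions of the system. A column's own norm affects only $\theta$. Columns may therefore be long, provided they are nearly orthogonal.

**Theorem 1 (Exact Bounded-Range Compilation).** *Let $\mathbf A$ be an $N\times N$ matrix of $B$-bit integers, and let $\mathbf u$ range over vectors of $N$ integers of $b$ bits. Let $\Phi$ be a Boolean circuit with $|\Phi|$ gates. For every integer $\Delta\ge1$, the set $\{\mathbf u:\Phi(\mathbf u,\mathbf A\mathbf u)=1\}$ is represented by a penalty model of range $\Delta$ with*
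$$\mathcal O(|\Phi|)+\tilde{\mathcal O}\Big(Bb\,\big(N+(N^2/\Delta)^{2/3}\big)\Big)$$
*spins. For $\Delta=1$ the model is built in deterministic polynomial time. In general it is built in expected polynomial time and is always correct.*

In a neural network, everything except the weight products fits in a circuit of near-linear size.

**Corollary 1 (Exact Verification).** *For every verification instance and every integer $p\ge0$, there is a penalty model of range $\Delta$ with*
$$\tilde{\mathcal O}\Big(B(p+LB)\,\big(N+(N^2/\Delta)^{2/3}\big)\Big)$$
*spins that represents the integer pairs $(\mathbf X,\tau)$ for which $1\le\tau\le2^p$ and $\mathbf X/\tau$ is a counterexample. Whether its ground energy equals $\theta$ decides robustness in each of these settings:*

1. *inputs on a grid of spacing $2^{-p}$, where $\tau$ is fixed to $2^p$;*
2. *real inputs whose minimum margin lies outside $(-\gamma,0]$, for $0<\gamma\le1$, with $p=\mathcal O(L(B+\log N)+\log(1/\gamma))$;*
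3. *real inputs with no margin assumption, with $p=\mathcal O(n_0L(B+\log N))$.*

**Corollary 2 (Dense Ising Models and Linear Cuts).** *Consider a quadratic objective in $n$ binary variables, an upper bound on its value, and at most $n$ linear inequalities, all with $B$-bit integer coefficients. The assignments satisfying these conditions are represented by a model of range $1$ with $\tilde{\mathcal O}(Bn^{4/3})$ spins.*

Thus a pool of dense Benders feasibility cuts can be enforced without calibrating penalties. Likewise, any dense Ising model can be minimized by binary search, using $\mathcal O(B+\log n)$ ground-state computations with unit couplings. Both corollaries are proved in Appendix C.

## 3 Ising Mappings with Bounded Couplings

A dense equation causes two problems. Its variables meet again in many other equations, which makes their couplings large. Its value also has a wide range, so it needs either large slack coefficients or many slack spins. We solve the first problem by splitting equations and copying variables, and the second by sharing slack spins. Full proofs are in Appendix B. By padding, we may assume that $N$ exceeds any fixed constant.

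### 3.1 Circuits and Product Modules

**Lemma 1 (Circuit Constraints).** *Take a penalty model of range $\Delta\ge1$ and a circuit $\Psi$ that reads its spins. One can add $\mathcal O(|\Psi|)$ spins and equations, keeping range $\Delta$, so that the new solutions project exactly onto the old solutions accepted by $\Psi$.*

It therefore suffices to make $\mathbf A\mathbf x$ available to a small circuit.

**Definition 3 (Product Module).** A *product module* for $\mathbf A\in\{0,\pm1\}^{N\times N}$ is a system $\mathbf C\mathbf z=\mathbf 0$ together with a circuit. The circuit reads $\mathbf x\in\{0,1\}^N$ and $\mathbf z$, and either rejects or outputs a vector. We require:

- *Soundness:* if $\mathbf C\mathbf z=\mathbf 0$ and the circuit does not reject, it outputs $\mathbf A\mathbf x$.
- *Completeness:* for every $\mathbf x$, some solution $\mathbf z$ is not rejected.

The module's size is its number of spins and gates. Its range is that of the system.

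### 3.2 Layouts and Shared Slack

**Layouts.** A *layout* has a set $\Omega$ of $R$ rows containing disjoint classes $\Omega_1,\dots,\Omega_N$. It also has a set $V$ of at most $R$ *data spins*, partitioned into classes $V_1,\dots,V_N$. Each pair $(i,j)$ receives one position $(\rho(i,j),\nu(i,j))\in\Omega_i\times V_j$. Let $\mathbf M$ be the $\Omega\times V$ matrix with $A_{ij}$ at that position and zeros elsewhere. Then
$$\sum_{\rho\in\Omega_i}(\mathbf M\mathbf v)_\rho=\sum_jA_{ij}\,v_{\nu(i,j)} .\tag{2}$$

**Hadamard Bases.** Let $g$ be a power of two dividing $R$. Partition $\Omega$ into groups of size $g$, place a $g\times g$ Walsh–Hadamard matrix on each group, and optionally negate some rows. We call the resulting $R\times R$ matrix $\mathbf U$ a *Hadamard basis of block size $g$*. It satisfies $\mathbf U^\top\mathbf U=\mathbf U\mathbf U^\top=g\mathbf I$, and it can be applied with $\mathcal O(R\log R)$ additions.

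**The Slack System.** Fix $g\ge2$ and an integer $K$. At each level $j=1,\dots,\log g$, choose $K$ Hadamard bases $\mathbf U_{j,1},\dots,\mathbf U_{j,K}$ of block size $g_j=g/2^{j-1}$. Each basis has its own vector $\mathbf t_{j,a}$ of $R$ slack spins. Consider
$$\mathbf M\mathbf v+\sum_{j,a}\mathbf U_{j,a}\mathbf t_{j,a}+\boldsymbol\pi=\mathbf 0.\tag{3}$$
Here $\pi_\rho$ is a sum of $K$ or $K+1$ *private* spins that occur only in row $\rho$. We choose the number that gives the row an even number of nonzero entries.

On any solution of (3), a small circuit can recover $\mathbf M\mathbf v$ from the slack and private spins without multiplying by $\mathbf M$. The issue is whether solutions exist.

**Lemma 2 (Exact Cancellation).** *Suppose that*
$$\|\mathbf M^\top\mathbf w\|^2\le2Kg^2\quad\text{for every column $\mathbf w$ of every level-1 basis.}\tag{4}$$
*Then (3) is solvable for all but a fraction $2R(K\log g+1)e^{-K/4}$ of the vectors $\mathbf v\in\{\pm1\}^V$.*

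*Proof Sketch.* Each level cancels the current residual in expectation. Its rounding error is small enough for the next level to cancel, and the private spins remove what is left at the end. ∎

Exactness requires every input, whereas Lemma 2 covers only most of them. We close this gap by writing each input as a sum of two shares, each uniformly distributed. The shares are spins, so the compiler makes no random choice.

**Lemma 3 (From Most Inputs to All Inputs).** *There is an absolute constant $c_0$ with the following property. If (4) holds, $R\le N^2$ and $c_0\log N\le K\le N$, then $\mathbf A$ has a product module of size $\mathcal O(RK\log^4N)$ with the same range as (3).*

### 3.3 The Affine-Plane Layout

For unit couplings, the rows are the points of an affine plane and the data spins are lines. Each Hadamard basis is supported on the lines of one further direction. Two distinct lines meet at most once, and columns within a basis are orthogonal.

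**Lemma 4 (Unit-Range Layout).** *For every $\mathbf A\in\{0,\pm1\}^{N\times N}$, one can deterministically construct a system (3) of range $1$ that satisfies (4), with $R=\mathcal O(N^{4/3})$ and $K=\lceil c_0\log N\rceil$.*

### 3.4 Larger Coupling Ranges

With range $\Delta$, two columns may overlap in about $\Delta^2$ rows, provided their signs cancel.

**Lemma 5 (Random Layout).** *Let $N$ and $k$ be powers of two with $k^3\le N$, and let $\mathbf A$ be a uniformly random sign matrix. There is a random system (3) with $R=Nk$ and $K=\Theta(\log^2N)$ whose range is at most $c_1\sqrt{N/k^3}\,\log N$ with probability at least $1-1/N$. Here $c_1$ is an absolute constant. Whenever this range bound holds, so does (4).*

An arbitrary matrix reduces to uniformly random ones by splitting it into shares as well. Theorem 1 follows by treating each pair of binary digits separately.

## 4 Spin Complexity Lower Bounds

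Both bounds use networks on $\mathcal X=[0,1]^n$ with one hidden layer and $N=\Theta(n)$. Their counterexamples are all binary. The bounds therefore hold for real inputs and also for the coarsest grid, $p=0$. Full proofs are in Appendix D.

### 4.1 Polynomial Compilers

For $\mathbf A\in\{\pm1\}^{n\times n}$ and $\mathbf y\in\mathbb Z^n$, let $\mathcal N_{\mathbf A,\mathbf y}$ be the network with margin
$$m(\mathbf x)=\|\mathbf A\mathbf x-\mathbf y\|_1+\sum_j(1-x_j).\tag{5}$$

**Definition 4 (Polynomial Compiler).** A compiler of degree $\kappa$ and range $\Delta$ assigns to each $\mathcal N_{\mathbf A,\mathbf y}$ an $s$-spin model and a threshold. It *reports a violation* if $\min E\le\theta$. For each fixed $\mathbf y$, we require:

1. every coupling, every field and the threshold are integer-valued polynomials of degree at most $\kappa$ in $\mathbf A$;
2. for uniformly random $\mathbf A$, each coupling and field has variance at most $\Delta^2$, and the threshold has variance at most $s^2\Delta^2$.

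Quadratic penalties with a fixed discretization give coefficients of degree two. The condition on the threshold prevents it from solving the instance by itself. The model need not be a sum of squares, and it need not return a counterexample.

**Theorem 2 (Optimality of the Trade-off).** *Suppose a compiler of degree $\kappa$ and range $\Delta\ge1$ never reports a violation for a robust network. Suppose it reports one for $\mathcal N_{\mathbf A,\mathbf A\mathbf 1}$ for at least half of all $\mathbf A$. Then*
$$s\ge c_\kappa\,(n^2/\Delta)^{2/3}-n\log(n+1)-1,$$
*where $c_\kappa>0$ depends only on $\kappa$.*

*Proof Sketch.* Small integer coefficients contain few monomials. Hence there is a set of about $n^4/(s^2\Delta^2)$ weights, no two of which occur in a common monomial. A fixed spin state can serve at most one assignment of those weights. ∎

On this family, our constructions are compilers of degree two and match the bound up to polylogarithmic factors (Appendix D.1).

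### 4.2 Penalty Formulations with Arbitrary Preprocessing

Theorem 2 limits how a compiler processes the weights. Our second bound allows any processing and instead restricts the Hamiltonian.

**Definition 5 (Penalty Formulation).** A *penalty formulation* is an Ising model and threshold with
$$E(\mathbf z)-\theta=\tfrac12\sum_\rho\lambda_\rho\big((\mathbf C\mathbf z)_\rho-d_\rho\big)^2+G(\mathbf z).$$
Here $\mathbf C$ is an integer matrix with any number of rows, and every $\lambda_\rho\ge1$. The function $G$ is a sum of at most $s^{3/2}$ nonnegative terms, each involving at most four spins.

The term $G$ accommodates the usual gadgets for gates and products.

**Theorem 3 (Superlinear Lower Bound).** *For all large $n$ and every $\Delta\ge1$, there is a network with $n$ inputs, one hidden layer of $\mathcal O(n)$ ReLUs, and weights in $\{0,\pm1,\pm2\}$ with the following property. Every penalty formulation with $|J_{\nu\nu'}|\le\Delta$ that represents its counterexamples has*
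$$s=\Omega\!\left((n/\log n)^{5/4}\big/\sqrt\Delta\right).$$

*Proof Sketch.* A spin with a long column feels a strong local field in every solution, so a sample of the other spins determines it. Fixing the sample leaves many solutions of a sparse system. There are too few sparse systems to account for all dense networks. ∎

**Corollary 3 (Precision Threshold).** *At fixed depth and logarithmic word length, penalty formulations with $\tilde{\mathcal O}(N)$ spins exist for all networks if and only if $\Delta=\tilde\Omega(\sqrt N)$.*

This follows directly from Corollary 1 and Theorem 3.

## 5 Conclusion

Exact verification needs neither high-precision couplings nor a spin for every weight. Unit couplings cost $\tilde{\mathcal O}(N^{4/3})$ spins. Each additional bit of precision saves a factor $2^{2/3}$, up to logarithms, until the count becomes near-linear at $\frac12\log N$ bits.

These results concern the Hamiltonian. A robustness certificate still requires a true ground state, and we do not treat analog noise. The logarithmic factors are large and have not been optimized. For penalty formulations with arbitrary preprocessing, the optimal exponent remains between $5/4$ and $4/3$. We have no superlinear lower bound when both the compiler and the Hamiltonian are unrestricted.

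## Appendix A. Related Work

### A.1 Ising Verification and Coefficient Reduction

Franco et al. [2022, 2023] and Li et al. [2026] study the spins spent on activation decisions, continuous variables and cuts. They do not prove exactness under a fixed coupling range.

The closest earlier work is the exact bit-width reduction of Oku et al. [2022], which replaces each large interaction by smaller ones through new spins. Karimi and Ronagh [2019] bound the coefficients used to encode integer variables. Ohno and Togawa [2026] and Radons et al. [2026] evaluate coefficient reduction for current hardware. Gate encodings [Whitfield et al., 2012] and universal spin models [De las Cuevas and Cubitt, 2016] give general reductions with polynomial overhead. Our construction differs by sharing each auxiliary spin among polynomially many weights.

Random errors in analog couplings are a separate problem, studied by Young et al. [2013] and Albash et al. [2018].

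### A.2 Sources of the Techniques

The use of finite planes to obtain dense incidence patterns with small overlaps goes back to Kővári et al. [1954]. Placing Hadamard matrices on parallel classes is the construction of mutually unbiased bases by Wocjan and Beth [2005]. Lemma 2 combines randomized rounding with the idea of spreading a vector over a redundant frame, as in Lyubarskii and Vershynin [2010]. The shares in Lemma 3 are the random self-reduction for linear maps [Blum et al., 1993]. Theorem 3 uses the sampling method of Arora et al. [1999] and an observation of Odlyzko [1988].

## Appendix B. Proofs for the Ising Mappings

We use Hoeffding's [1963] inequality in the following form. If the $\xi_k$ are independent, have mean zero, and each lie in an interval of length 2, then
$$\Pr\Big[\Big|\sum_k\alpha_k\xi_k\Big|\ge\eta\Big]\le2\exp\!\big(-\eta^2/(2\|\boldsymbol\alpha\|^2)\big).\tag{6}$$

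### B.1 Proof of Lemma 1

Write $\Psi$ with two-input NAND gates and constants. Represent each wire by a path of new spins, with consecutive spins tied by $z-z'=0$. For an input wire, tie the first spin of the path to the old spin in the same way. Make the paths long enough that every use below has its own spin and no two used spins are adjacent.

For each gate, take spins $a,b$ from its input wires, spins $c,c'$ from its output wire, and a fresh spin $w$. Impose
$$a+b+c+c'-w=1 .$$
Since $c=c'$, this is solvable in $w$ exactly when $a+b+2c\in\{0,2\}$. That forces $c=-1$ if $a=b=1$, and $c=1$ otherwise, which is NAND. Fix the constants and the output by equations $z=\pm1$.

No new equation contains two old spins. A pair that includes a new spin shares at most one equation. A new spin lies in at most one equation with nonzero right-hand side, and an old spin lies in no new equation of that kind. By (1), the old coefficients are unchanged and the new ones lie in $\{0,\pm1\}$. ∎

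### B.2 Proof of Lemma 2

Draw $\mathbf v$ uniformly and set $\mathbf e_0=\mathbf M\mathbf v$. At level $j$, define
$$\boldsymbol\mu_{j,a}=-\frac{\mathbf U_{j,a}^\top\mathbf e_{j-1}}{Kg_j},\qquad\text{so that}\qquad\sum_{a=1}^K\mathbf U_{j,a}\boldsymbol\mu_{j,a}=-\mathbf e_{j-1}.$$
Declare failure if some entry of some $\boldsymbol\mu_{j,a}$ has magnitude greater than 1. Otherwise, draw all spins of level $j$ independently with these means, and set
$$\mathbf e_j=\mathbf e_{j-1}+\sum_a\mathbf U_{j,a}\mathbf t_{j,a}=\sum_a\mathbf U_{j,a}(\mathbf t_{j,a}-\boldsymbol\mu_{j,a}).$$
After the last level, declare failure if $\|\mathbf e_{\log g}\|_\infty>K$.

Every failure is an event $|\langle\mathbf w,\mathbf e_{j-1}\rangle|>Kg_j$ for a column $\mathbf w$ of level $j$. For the final test, we regard the $R$ unit vectors as a further level of block size 1. There are $R(K\log g+1)$ such events.

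For $j=1$, we have $\langle\mathbf w,\mathbf e_0\rangle=\langle\mathbf M^\top\mathbf w,\mathbf v\rangle$. By (4), the squared coefficients sum to at most $2Kg_1^2$.

For $j>1$, condition on everything before the spins of level $j-1$ are drawn. Then $\langle\mathbf w,\mathbf e_{j-1}\rangle$ is a linear form in independent centered variables. Its squared coefficients sum to
$$\sum_a\|\mathbf U_{j-1,a}^\top\mathbf w\|^2=Kg_{j-1}g_j=2Kg_j^2 .$$

In both cases, (6) bounds the probability of the event by $2e^{-K/4}$.

Suppose no failure occurs. The final residual in each row is the sum of that row's non-private $\pm1$ terms. It has magnitude at most $K$ and the same parity as the row's number of private spins. The private spins can therefore cancel it exactly. The fraction of $\mathbf v$ without a solution is thus at most the failure probability, and a union bound finishes the proof. ∎

### B.3 Proof of Lemma 3

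Let $\ell$ be the least integer with $2^\ell>2N$. Choose $c_0$ so that the fraction in Lemma 2 is less than $1/(2\ell)$. Take $2\ell$ disjoint copies of (3), with data vectors $\mathbf v^0,\dots,\mathbf v^{\ell-1}$ and $\bar{\mathbf v}^0,\dots,\bar{\mathbf v}^{\ell-1}$. Taking disjoint copies does not increase the range. Define the shares
$$r_\nu=\sum_{\beta<\ell}2^\beta v^\beta_\nu,\qquad \bar r_\nu=\sum_{\beta<\ell}2^\beta\bar v^\beta_\nu .$$
Each formula is a bijection from $\{\pm1\}^\ell$ to the odd residues modulo $2^{\ell+1}$.

The circuit rejects unless
$$r_\nu+\bar r_\nu\equiv2x_j\pmod{2^{\ell+1}}\qquad\text{for all }j\text{ and all }\nu\in V_j.\tag{7}$$
In each copy it computes $-\sum_{j,a}\mathbf U_{j,a}\mathbf t_{j,a}-\boldsymbol\pi$ and sums the entries over each $\Omega_i$. It then combines the copies with weights $2^\beta$.

*Soundness.* By (3), (2) and (7), the $i$-th result is
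$$\sum_jA_{ij}\big(r_{\nu(i,j)}+\bar r_{\nu(i,j)}\big)\equiv2(\mathbf A\mathbf x)_i\pmod{2^{\ell+1}} .$$
Since $|2(\mathbf A\mathbf x)_i|<2^\ell$, this residue determines $(\mathbf A\mathbf x)_i$, which the circuit outputs.

*Completeness.* Fix $\mathbf x$. Draw the $r_\nu$ independently and uniformly, and define $\bar r_\nu$ by (7). The $\bar r_\nu$ are then also independent uniform odd residues. Hence each of the $2\ell$ data vectors is uniformly distributed. By Lemma 2 and a union bound, some outcome makes all copies solvable.

*Size.* There are $\mathcal O(K\log^2N)$ Hadamard bases in total. Each costs $\mathcal O(R\log N)$ additions of $\mathcal O(\log N)$-bit numbers, and these dominate the size. ∎

### B.4 Proof of Lemma 4

Let $t$ be the least power of two with $t^3\ge2N$, and put $q=t^2$. Write the additive group of $\mathbb F_q$ as a direct sum $P\oplus P'$ with $|P|=|P'|=t$. Let $\Omega=\mathbb F_q^2$, so that $R=t^4=\mathcal O(N^{4/3})$. Call half of the $q$ slopes *data slopes*.

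Group the points $(\alpha,\beta)$ by the pair $(\alpha,\beta+P)$. This gives $t^3$ classes. Group the lines $\beta=a\alpha+c$ with a data slope by the pair $(a,c+P')$. This gives $t^3/2$ classes. Choose $N$ point classes as the $\Omega_i$ and $N$ line classes as the $V_j$.

Consider a point class $(\alpha,\beta_0+P)$ and a line class $(a,c_0+P')$. Their incidences are the solutions of
$$\beta_0+u=a\alpha+c_0+u',\qquad u\in P,\ u'\in P' .$$
There is exactly one, because the sum is direct. Use it as the position of $A_{ij}$. Every column of $\mathbf M$ is then supported on its own line.

Take $g=q$. For large $N$ we have $K\log q\le q/2$, so each Hadamard basis can be given its own non-data slope. Form its groups by cutting the lines of that slope into pieces of the required size.

Two columns of the same basis are orthogonal. Any other two columns either lie on distinct lines or include a private column, so their supports share at most one row. All inner products therefore lie in $\{0,\pm1\}$, and the fields vanish. Finally, $\|\mathbf M^\top\mathbf w\|^2\le|V|\le q^2$ for every slack column $\mathbf w$, which gives (4). ∎

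### B.5 Proof of Lemma 5

Let every class have size $k$, and choose all positions independently and uniformly. Put $g=N/k$ and $\omega=N/k^3=g^2/R$, so that $\omega\ge1$. Give each Hadamard basis an independent uniformly random partition and independent random row signs. With $K=\mathcal O(\log^2N)$, there are at most $N^2$ columns for large $N$.

We first bound the overlaps of supports.

- A data column has support size $\mathrm{Bin}(N,1/k)$, whose mean is $g\ge N^{2/3}$. Except with exponentially small probability, all supports have size at most $2g$.
- Two data columns in the same class have disjoint supports.
- Two data columns in different classes overlap in $\mathrm{Bin}(N,k^{-3})$ rows, with mean $\omega$.
- Given a column with support size at most $2g$, its overlap with a column of an independent Hadamard basis is hypergeometric, with mean at most $2g^2/R=2\omega$.

Chernoff's bound applies to both distributions [Hoeffding, 1963]. Hence all these overlaps are $\mathcal O(\omega\log N)$ with probability at least $1-1/(2N)$.

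Now condition on the supports. Each corresponding inner product is a sum of independent uniform signs, which come from $\mathbf A$ or from the row signs of a basis. By (6), all of them are $\mathcal O(\sqrt\omega\log N)$ with probability at least $1-1/(2N)$. Columns in the same basis are orthogonal, and private columns have inner products of magnitude at most 1. This proves the range bound with an absolute constant $c_1$.

Whenever the range bound holds,
$$\|\mathbf M^\top\mathbf w\|^2\le Rc_1^2\omega\log^2N=c_1^2g^2\log^2N .$$
Taking $K=\lceil c_1^2\log^2N\rceil$ gives (4). ∎

### B.6 Proof of Theorem 1

*Modules for ternary matrices.* Pad $N$ to a power of two. We claim that every $\mathbf A\in\{0,\pm1\}^{N\times N}$ has a product module of range $\Delta$ and size $\tilde{\mathcal O}(N+(N^2/\Delta)^{2/3})$.

Let $k\ge1$ be the least power of two with $c_1\sqrt{N/k^3}\log N\le\Delta$. If $k^3>N$, which includes the case $\Delta=1$, minimality gives $\Delta=\mathcal O(\log N)$. Lemmas 3 and 4 then prove the claim deterministically.

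Otherwise, $k^3\le N$ and
$$Nk=\mathcal O\big(N+(N^2\log N/\Delta)^{2/3}\big).$$
With $\ell$ as in B.3, draw $\mathbf A'$ uniformly modulo $2^\ell$ and set $\mathbf A''=\mathbf A-\mathbf A'\bmod2^\ell$. For each of the $2\ell$ bit planes $\mathbf P$ of these matrices, $2\mathbf P-\mathbf 1\mathbf 1^\top$ is a uniformly random sign matrix. Apply Lemma 5 to each.

All the range bounds hold with probability at least $1-2\ell/N\ge1/2$. They can be checked directly, so we resample until they hold. Lemma 3 then supplies a module for each sign matrix. From their outputs, a circuit computes
$$\mathbf P\mathbf x=\tfrac12\Big((2\mathbf P-\mathbf 1\mathbf 1^\top)\mathbf x+(\mathbf 1^\top\mathbf x)\mathbf 1\Big)$$
for each plane, and hence $\mathbf A\mathbf x\bmod2^\ell$. Since $2^\ell>2N$, this determines $\mathbf A\mathbf x$ and proves the claim.

*General matrices.* Write $\mathbf A=\sum_\beta2^\beta\mathbf A_\beta$, where $\mathbf A_\beta$ contains each entry's sign times the $\beta$-th binary digit of its magnitude. In two's complement, $\mathbf u=\sum_{\beta'}\pm2^{\beta'}\mathbf u_{\beta'}$ with binary vectors $\mathbf u_{\beta'}$. Introduce spins for the bits of $\mathbf u$, and a disjoint module for each product $\mathbf A_\beta\mathbf u_{\beta'}$.

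Let $\Psi$ run all module circuits, reject if any of them rejects, assemble $\mathbf A\mathbf u$, and evaluate $\Phi$. To assemble a coordinate, first add the terms with equal $\beta+\beta'$ and then propagate carries. This takes $\tilde{\mathcal O}(Bb)$ gates per coordinate. Enforce $\Psi$ by Lemma 1.

By soundness, every solution has $\Phi(\mathbf u,\mathbf A\mathbf u)=1$. By completeness, every such $\mathbf u$ extends to a solution. Adding the sizes gives the stated bound. ∎

## Appendix C. Proofs of the Applications

### C.1 Proof of Corollary 1

Let $\mathbf W^l,\mathbf b^l,\mathbf a^l$ be the weights, biases and activations of layer $l$, with $\mathbf a^0=\mathbf X/\tau$. Put $\tau_l=2^{lB}\tau$ and $\mathbf X^l=\tau_l\mathbf a^l$. Because ReLU is positively homogeneous,
$$\mathbf X^l=\mathrm{ReLU}\big(2^B\mathbf W^l\mathbf X^{l-1}+2^B\mathbf b^l\tau_{l-1}\big),$$
with ReLU omitted in the last layer. All these quantities are integers of $b=p+\mathcal O(L(B+\log N))$ bits.

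Stack $\mathbf X^l$ and $\tau_l$ for $l<L$ into a vector $\mathbf u$ of length at most $2N$. The affine expressions above form one product $\mathbf A\mathbf u$ with $\mathcal O(B)$-bit matrix entries. A circuit of size $\tilde{\mathcal O}(NBb)$ checks the ReLU relations, the conditions on the $\tau_l$, the box constraints and the sign of the margin. Theorem 1 gives the model. Setting 1 is immediate.

For setting 2, the margin is $\Lambda$-Lipschitz in $\ell_\infty$ for some $\Lambda\ge1$ with $\log\Lambda=\mathcal O(L(B+\log N))$. Take $p\ge\max\{B,\log(\Lambda/\gamma)\}$. The box endpoints lie on the grid $2^{-p}\mathbb Z$. A point with margin at most $-\gamma$ therefore rounds to a counterexample on the grid.

For setting 3, take any counterexample. Fix its activation pattern and a competing class whose logit is at least the true logit. The box constraints, the weak sign constraints of this pattern and the logit inequality define a nonempty polytope of counterexamples. After scaling, its inequalities have integer coefficients of $\mathcal O(L(B+\log N))$ bits. By Cramer's rule, any vertex has a common denominator of $\mathcal O(n_0L(B+\log N))$ bits. ∎

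### C.2 Proof of Corollary 2

Write the objective as $\mathbf x^\top\mathbf Q\mathbf x$ plus a constant. Stack $\mathbf Q$ and the constraint matrix into $\mathbf A$, padding with zeros. Given $\mathbf x$ and $\mathbf A\mathbf x$, a circuit of size $\tilde{\mathcal O}(nB)$ evaluates the objective and makes all comparisons. Apply Theorem 1 with $b=\mathcal O(1)$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

The function (5) is computed by $3n$ ReLUs. It has a counterexample in $[0,1]^n$ exactly when $\mathbf A\mathbf 1=\mathbf y$. Fix $\mathbf y$.

*Few pairs of weights interact.* An integer-valued multilinear polynomial in $0/1$ variables has integer coefficients, by Möbius inversion. If it has degree at most $\kappa$, its coefficients in $\pm1$ variables are therefore multiples of $2^{-\kappa}$. By Parseval's identity, its number of nonconstant monomials is at most $4^\kappa$ times its variance.

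There are at most $s^2$ couplings and fields. Together with the threshold, they contain at most $2\cdot4^\kappa s^2\Delta^2$ nonconstant monomials. Join two entries of $\mathbf A$ if they occur in a common monomial. The resulting graph has $n^2$ vertices and at most $\kappa^24^\kappa s^2\Delta^2$ edges.

By Turán's theorem, a graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$. Thus there is an independent set $I$ with
$$|I|\ge\iota:=\frac{n^4}{n^2+2\kappa^24^\kappa s^2\Delta^2}.$$

*Each state serves few matrices.* Fix a spin state $\mathbf z$ and the entries of $\mathbf A$ outside $I$. Then $F=E(\mathbf z)-\theta$ is an affine function of the entries in $I$.

Suppose two distinct assignments have $F\le0$. Start at the one with the larger value of $F$. The changes caused by flipping the coordinates on which they differ sum to at most zero. Hence some single flip does not increase $F$.

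We obtain two matrices that differ in one entry and are both reported as violations. Both must satisfy $\mathbf A\mathbf 1=\mathbf y$, which is impossible. So each pair $(\mathbf y,\mathbf z)$ has $F\le0$ for at most a fraction $2^{-\iota}$ of all matrices.

*Counting.* The vector $\mathbf A\mathbf 1$ takes at most $(n+1)^n$ values. The hypothesis gives
$$\tfrac12\le(n+1)^n\,2^s\,2^{-\iota}.$$
Hence $s':=s+n\log(n+1)+1\ge\iota$. Since $s'\ge\max\{n,s\}$ and $\Delta\ge1$,
$$(1+2\kappa^24^\kappa)\,s'^3\Delta^2\ge n^4,$$
which proves the theorem. ∎

**Attainment.** Let $n$ be a power of two. Apply the module of B.3 directly to $\mathbf A$, and add a circuit checking $\mathbf x=\mathbf 1$ and $\mathbf A\mathbf x=\mathbf y$. Each entry of $\mathbf C$ is either independent of $\mathbf A$ or equal to one $A_{ij}$. By (1), the coefficients have degree at most two and the threshold is an integer independent of $\mathbf A$. Soundness holds for every $\mathbf A$.

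With the affine-plane layout, completeness and range 1 also hold for every $\mathbf A$. For larger $\Delta$, choose $k$ as in B.6. By averaging in B.5, we can fix a layout and bases that satisfy the overlap bounds and give the range bound for at least half of all $\mathbf A$. The variance of a coupling is then at most the overlap of its two columns, or zero if neither is a data column. This is at most $\Delta^2$ for large $n$. In both cases the hypotheses of Theorem 2 hold with $\tilde{\mathcal O}(n+(n^2/\Delta)^{2/3})$ spins.

### D.2 Proof of Theorem 3

Any representation has $s\ge n$, so we may assume $\Delta\le\sqrt n$ and $n\le s\le n^2$.

*The networks.* Put $r=\lfloor n/(2\log(n+1))\rfloor$ and let $\mathbf A\in\{\pm1\}^{r\times n}$. On $\{0,1\}^n$, the map $\mathbf x\mapsto\mathbf A\mathbf x$ takes at most $(n+1)^r\le2^{n/2}$ values. Let $\mathbf y$ be a most frequent value and $S_{\mathbf A}$ its preimage, so that $|S_{\mathbf A}|\ge2^{n/2}$. On $[0,1]^n$, the margin
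$$m(\mathbf x)=\|\mathbf A\mathbf x-\mathbf y\|_1+\sum_j\big(\mathrm{ReLU}(x_j)-\mathrm{ReLU}(2x_j-1)\big)$$
has counterexample set exactly $S_{\mathbf A}$, because each summand equals $\min\{x_j,1-x_j\}$.

Suppose that every $S_{\mathbf A}$ has a penalty formulation with $s$ spins, adding idle spins if necessary. Fix $\mathbf A$. For each $\mathbf x\in S_{\mathbf A}$, choose a state $\mathbf z(\mathbf x)$ of energy $\theta$ that extends $\mathbf x$.

*Long columns force strong fields.* Put
$$D_\nu=\sum_\rho\lambda_\rho C_{\rho\nu}^2,\qquad f_\nu(\mathbf z)=h_\nu+\sum_{\nu'}J_{\nu\nu'}z_{\nu'},$$
with $J$ symmetric and $J_{\nu\nu}=0$. At a state of energy $\theta$, every penalty term vanishes. Flipping spin $\nu$ therefore raises the energy by at least $2D_\nu$. The change also equals $-2z_\nu f_\nu(\mathbf z)$, so
$$-z_\nu f_\nu(\mathbf z)\ge D_\nu.\tag{8}$$

*Fixing the heavy spins.* Let $t=\lceil n/4\rceil$ and $D=s\Delta\sqrt{2\ln(4s)/t}$. Call spin $\nu$ *heavy* if $D_\nu\ge D$, and *light* otherwise. Sample indices $\nu_1,\dots,\nu_t$ independently and uniformly, and define
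$$\hat f_\nu(\mathbf z)=h_\nu+\frac st\sum_{a=1}^tJ_{\nu\nu_a}z_{\nu_a}.$$
For fixed $\mathbf z$ and $\nu$, inequality (6) gives
$$\Pr\big[|\hat f_\nu-f_\nu|\ge D\big]\le2\exp\!\big(-tD^2/(2s^2\Delta^2)\big)=\frac1{2s}.$$
By a union bound and averaging, some sample makes all $s$ errors smaller than $D$ for at least half of the states $\mathbf z(\mathbf x)$. By (8), every heavy spin in those states equals $-\operatorname{sign}\hat f_\nu$.

The estimates depend only on the $t$ sampled spins. Hence at least $2^{n/2-1-t}\ge2^{n/4-2}$ of the chosen states agree on all heavy spins. Let $\mathbf z^0$ be one of them.

Let $T$ be the projection onto the first $n$ spins of all states $\mathbf z$ such that:

- $\mathbf z$ agrees with $\mathbf z^0$ on the heavy spins;
- $\mathbf C(\mathbf z-\mathbf z^0)=\mathbf 0$;
- every term of $G$ vanishes at $\mathbf z$.

These states have energy $\theta$. Thus $T\subseteq S_{\mathbf A}$ and $|T|\ge2^{n/4-2}$.

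*There are few possible sets $T$.* The set $T$ is determined by $\mathbf z^0$, the set of heavy spins, the light columns of $\mathbf C$, and the zero sets of the terms of $G$. The first two have at most $4^s$ possibilities.

Since $\mathbf C$ is integral and $\lambda_\rho\ge1$, the light columns have total $\ell_1$ norm at most $Q=\lceil sD\rceil$. After deleting zero rows and padding, they form a $Q\times s$ matrix that is a sum of at most $Q$ signed matrix units. This gives at most $(2Qs+1)^Q$ possibilities.

The zero set of each term of $G$ takes $\mathcal O(\log s)$ bits to describe. Because $s^{3/2}\le s^2/\sqrt n$, all the sets $T$ belong to a family $\mathcal T$, independent of $\mathbf A$, with
$$\log|\mathcal T|=\mathcal O\big(\Delta s^2n^{-1/2}\log^{3/2}n\big).\tag{9}$$

*Each set serves few matrices.* An affine space of dimension $k$ contains at most $2^k$ vertices of a cube, because some $k$ coordinates determine its points [Odlyzko, 1988]. So $T$ has affine dimension at least $\log|T|$.

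If $T\subseteq S_{\mathbf A}$, every row of $\mathbf A$ is orthogonal to all differences of points of $T$. By the same fact, a random sign vector has this property with probability at most $1/|T|$. Hence a fixed $T$ with $|T|\ge2^{n/4-2}$ is contained in $S_{\mathbf A}$ for at most a fraction $2^{-r(n/4-2)}$ of all $\mathbf A$.

Every $\mathbf A$ is served by some such $T\in\mathcal T$, so
$$\log|\mathcal T|\ge r(n/4-2)=\Omega(n^2/\log n).$$
Comparing with (9) gives $\Delta s^2=\Omega\big((n/\log n)^{5/2}\big)$. ∎
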